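# A Polynomial-Time Perfect Sampling Approach for Doubly Intractable Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a likelihood contains an intractable normalizing function, posterior inference usually relies on auxiliary simulations from the model. Existing algorithms are approximate, exact only in a limit, or exact at a cost that grows rapidly with the dimension or the data size. We show that perfect posterior sampling is a polynomial-time problem given a simulator. For an exponential family with $d$ parameters and a log-concave prior on a box, we obtain a draw from exactly the posterior with $O(d^{12}\log^6(2dB))$ expected simulations. Here $B$ is a Lipschitz bound, polynomial in the data size for standard models. No curvature condition, warm start or posterior normality is needed. The main tool converts a rapidly mixing Markov chain into a perfect sampler even when neither its target nor its transition probabilities can be evaluated. We also determine the long-run cost of exactness. For models with finitely many outcomes, $N+o(N)$ simulations yield $N$ exactly independent posterior draws. Under a flat prior, every exact algorithm needs at least $N$ simulations on average, at every such model.

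## 1 Introduction

Potts models, exponential random graph models (ERGMs) and Conway–Maxwell–Poisson regressions have likelihoods of the form $f(\mathbf x|\theta)=\exp\{\theta^\top S(\mathbf x)\}/Z(\theta)$ with respect to a base measure, where $Z(\theta)$ cannot be evaluated. For a prior density $p$, the posterior $\pi(\theta)\propto p(\theta)f(\mathbf x|\theta)$ is then called doubly intractable. Most algorithms for it simulate auxiliary datasets, and these simulations dominate the cost.

The auxiliary variable method (Møller et al., 2006) and the exchange algorithm (Murray et al., 2006) leave $\pi$ invariant, but reach it only in the limit. Lee et al. (2024) insert Monte Carlo scores into Stein variational gradient descent and recycle simulations by importance sampling. They bound the error in kernel Stein discrepancy and name high-dimensional parameters as an open challenge. Sharper particle rates (Banerjee et al., 2025) and recent stochastic-gradient samplers (Chen et al., 2026; Tong et al., 2026) also give approximate output, with bounds that depend on the regularity of the target. Haran et al. (2026) review the area.

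Less is known about exact draws. For a discrete statistic one can simulate from the prior predictive distribution until $S(\mathbf x)$ recurs (Rubin, 1984), at a cost that is typically exponential in $d$. Regeneration methods (Flegal and Herbei, 2012; Lee et al., 2014) pay the reciprocal of a minorization constant, which has the same problem. Exact samplers for unknown Markov chains (Lovász and Winkler, 1995; Propp and Wilson, 1998) visit every state. The closest work is Göbel et al. (2024), who make a rapidly mixing chain exact by running a brute-force correction with very small probability. We borrow this idea. Their correction evaluates the target and the transition probabilities, and their cost grows with $\log(1/\pi_{\min})$. A simulator provides no such evaluations, and for a posterior $\log(1/\pi_{\min})$ is of the order of the data size.

In this manuscript, we prove three results. First, one exact posterior draw costs a number of simulations polynomial in $d$ and $\log B$, so the data size enters only through its logarithm. Second, the conversion from rapid mixing to perfect sampling can be done from simulated transitions alone. Third, for models with finitely many outcomes, the long-run cost is at most one simulation per exact draw, and it equals one under a flat prior. To our knowledge all three are new. They are complexity results, and we do not claim that the algorithms are practical in their present form.

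Section 2 gives notation and two basic tools. Section 3 describes the sampler and states the theorems. Section 4 applies them to three models, and Section 5 discusses limitations. All proofs are in the supplementary material below.

## 2 Background

### 2.1 Notation

Let $\nu$ be the image of the base measure under $S(\cdot)-S(\mathbf x)$, and define

$$A(\theta)=\log\int e^{\theta^\top y}\nu(dy),\qquad f_\theta(dy)=e^{\theta^\top y-A(\theta)}\nu(dy).$$

A *simulation at* $\theta$ is an independent draw $Y\sim f_\theta$, that is, the centered statistic of one auxiliary dataset. Write the prior as $p\propto e^{-U}$ on $\Theta\subset\mathbb R^d$. Then $\pi\propto e^{-V}$ with $V=A+U$. We call $D=V-\min_\Theta V$ the *depth*.

An algorithm learns about $\nu$ only through simulations. It may evaluate $U$ and a subgradient $\nabla U$, draw uniform random variables, and compute with real numbers. It is *exact* for a class of models if, for every $\nu$ in the class, it terminates almost surely and its outputs are independent with law $\pi$.

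We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball. The letters $c,C$ denote positive constants that may change between occurrences. A $q$-coin shows heads with probability $q$.

### 2.2 Monte Carlo Scores and Bernoulli Factories

Let $g(\theta)=Y+\nabla U(\theta)$ with $Y\sim f_\theta$. Up to sign, this is the Monte Carlo score of Lee et al. (2024) with one auxiliary sample. Its variance may be very large. However, $\mathbb E e^{(\theta'-\theta)^\top Y}=e^{A(\theta')-A(\theta)}$, so for convex $U$,

$$\mathbb E\exp\{g(\theta)^\top(\theta'-\theta)\}\le \exp\{D(\theta')-D(\theta)\},\qquad \theta,\theta'\in\Theta. \tag{1}$$

This inequality replaces all curvature conditions. If $\theta^*$ minimizes $V$, convexity gives $D((\theta+\theta^*)/2)\le D(\theta)/2$. A change of variables then yields

$$\mathbb E_\pi e^{D/2}\le 2^d. \tag{2}$$

A Bernoulli factory builds new coins from coins of unknown bias (Nacu and Peres, 2005). We use one published bound: if $u\le 2/5$, a $2u$-coin can be made from at most 95 flips of a $u$-coin on average (Huber, 2016).

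## 3 Perfect Sampling for Doubly Intractable Distributions

### 3.1 The Perfect Sampler

Take $\Theta=[0,1]^d$, and suppose that $A$ and $U$ are $B$-Lipschitz. The sampler has four parts, whose parameters are set in Section 3.2.

The first part locates the posterior. It is the shallow-cut ellipsoid method (Grötschel et al., 1988), with Monte Carlo scores as cutting planes.

> **Algorithm 1 (pilot).** Start with the ball circumscribing $\Theta$. Write the current ellipsoid as $E=o+M\mathbb B$, and do the following for at most $k$ rounds.
>
> 1. Form the $2d$ probes $\psi=o\pm Me_a/(4d)$, $a=1,\dots,d$.
> 2. If a probe lies outside $\Theta$, let $w$ be the outer normal of a violated facet.
> 3. Otherwise draw $g(\psi)$ at every probe. If all satisfy $|M^\top g(\psi)|\le 4ds$, return $E$. If not, let $w$ be a score that violates this bound.
> 4. Replace $E$ by the smallest ellipsoid containing $E\cap\{\theta: w^\top(\theta-o)\le |M^\top w|/(2d)\}$.
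>
> If nothing is returned, the pilot fails.

The second part is an exchange algorithm whose proposal is a version of the stretch move of Goodman and Weare (2010). Unlike a random walk, it cannot get stuck where the posterior falls off sharply.

> **Algorithm 2 (stretch exchange step).** Given $E$ and the current $\theta$, stay with probability $1/2$. Otherwise:
>
> 1. Draw $\zeta$ uniformly from $o+\rho M\mathbb B$ and $\sigma$ uniformly from $\{-1,1\}$.
> 2. Set $\theta'=\zeta+e^{\sigma\lambda}(\theta-\zeta)$. Stay if $\theta'\notin\Theta$.
> 3. Simulate $Y\sim f_{\theta'}$ and move to $\theta'$ with probability
> $$1\wedge\exp\{\sigma d\lambda+U(\theta)-U(\theta')+(\theta-\theta')^\top Y\}.$$

Divide $\Theta$ into $K=\lceil B\sqrt d\rceil^d$ equal cubes, called cells, and let $\mu(j)$ be the posterior probability of cell $j$. Lemma S2 samples exactly from $\pi$ restricted to a cell. Define a kernel $P_0$ on cells as follows. Draw $\theta$ from $\pi$ restricted to the current cell, run a fresh pilot, take $n_0$ stretch exchange steps, and report the final cell. If the pilot fails, stay. Put $P=P_0^2$.

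The third part is a test that a cell of very small probability almost never passes.

> **Algorithm 3 (depth test).** Given a cell with center $\theta$, run a fresh pilot and reject if it fails. Otherwise set $\theta_t=\theta+2^{-t}(o-\theta)$ for $t=0,\dots,J$. The cell passes if $g(\theta_t)^\top(\theta-\theta_t)\le s$ for all $t=1,\dots,J$.

Let $\tau(j)$ be the probability that cell $j$ passes. We will show that $\tau\le H\mu$ for a known $H$. The last part removes the error left after running $P$ for finitely many steps.

> **Algorithm 4 (exact correction).** Fix a state $i_0$. Put $\eta=K^{-4}$, $n=\lceil\log_2(2HK^4)\rceil$ and $Q(i,j)=2P(i,j)-\mu(j)$. Repeat the following until a state is returned.
>
> 1. With probability $1-\eta$, run $X_0=i_0,X_1,\dots,X_n$ under $P$ and test $X_n$. If it passes, return it. Otherwise, for $t=1,\dots,n$ in turn, flip a coin of bias $\mu(X_t)/\{2P(X_{t-1},X_t)\}$, and return $X_n$ at the first head.
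> 2. With the remaining probability $\eta$, draw $X\sim\mu$ by coupling from the past. Return $X$ if a coin of the following bias shows tails:
> $$\frac{1-\eta}{\eta\,2^{n}}\cdot\frac{\tau(X)}{\mu(X)}\cdot Q^n(i_0,X).$$

None of these biases is ever computed. Section A.1 constructs the coins from simulated transitions and tests. The final output is a draw from $\pi$ restricted to the returned cell.

### 3.2 Implementation Details

The only required input is $B$. With $\ell=\log(2dB)$, we set

$$k=\lceil C_1d^2\ell\rceil,\quad s=C_2d\ell,\quad L=10ds,\quad \lambda=1/L,\quad \rho=d^{-3/2}/4,$$

$$n_0=\lceil C_3d^{10}\ell^4\rceil,\quad J=\lceil\log_2(2B\sqrt d)\rceil,\quad H=Ke^{Js+9ds+2}.$$

Here $C_1,C_2,C_3$ are sufficiently large universal constants, chosen in this order. Note that $K\le e^{d\ell}$. Since $B$ affects the cost only through its logarithm, a crude bound suffices. Other boxes are handled by rescaling, and Gaussian priors on $\mathbb R^d$ are treated in Section C.

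### 3.3 Theoretical Justification

**Assumption 1** (Log-concave prior). *$\Theta$ is convex with nonempty interior, $U$ is convex, and the posterior is proper.*

**Assumption 2** (Known Lipschitz bound). *$\Theta=[0,1]^d$, and $A$ and $U$ are $B$-Lipschitz on $\Theta$ for a known $B\ge2$.*

For $A$, Assumption 2 only bounds the mean of the statistic. The Fisher information may be singular or may change abruptly, as it does at a phase transition.

**Theorem 1** (Perfect sampling in polynomial time). *Under Assumptions 1 and 2, the sampler of Section 3.1 is exact. Its expected number of simulations is at most $Cd^{12}\log^6(2dB)$ for a universal $C$. Its expected number of other operations is polynomial in $d$ and $\log B$.*

Neither $d$ nor $\log B$ can be removed from the bound (Proposition S1). Lemmas S3–S5 show that $P$ mixes from every cell and that the test is reliable. Theorem 1 then follows from the next result, which is not specific to exponential families.

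**Theorem 2** (Perfect sampling from simulated transitions). *Let $\mu$ be an unknown distribution on $K\ge2$ states. Suppose we can simulate a kernel $P$ with $\mu P=\mu$ and $P(i,j)\ge\frac34\mu(j)$ for all $i,j$. Suppose we can also run a test whose passing probabilities satisfy, for a known $H\ge1$,*

$$\tau(j)\le H\mu(j)\ \text{ for all } j,\qquad \sum_j\mu(j)\{1-\tau(j)\}\le K^{-4}. \tag{3}$$

*Then Algorithm 4 returns a state with law exactly $\mu$, after $O(\log(HK))$ transitions and tests on average.*

If $\min\mu\ge1/H$ is known, the test that always passes satisfies (3). The depth test is needed because such an $H$ would be exponential in $B$.

We next ask how much recycling can save when many draws are wanted.

**Assumption 3** (Finite statistic). *$\nu$ puts unknown positive masses on a known set $\{y_1,\dots,y_r\}$, $r\ge2$, and no mass elsewhere.*

**Theorem 3** (The long-run cost of exactness). *Suppose Assumptions 1 and 3 hold. Let $T_N$ be the number of simulations used to produce $N$ draws.*

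*(a) There is a single algorithm, exact for all such $\nu$, with $\mathbb E_\nu T_N=N+o(N)$ for every $\nu$.*

*(b) If the prior is flat on $\mathbb R^d$, every algorithm that is exact for all such $\nu$ has $\mathbb E_\nu T_N\ge N$ for every $\nu$ and every $N$.*

The optimal rate under a flat prior therefore depends on neither the model nor the dimension. The algorithm in (a) is different from that of Theorem 1. It chooses its simulation sites so that they are nearly independent of the unordered pool of simulated values. One rejection step then makes the sites themselves an exact posterior sample. Section B gives the proof.

## 4 Applications

We evaluate Theorem 1 for the three model classes considered by Lee et al. (2024). In each case the prior is uniform on a box inside $[-R,R]^d$, with $R\ge1$.

### 4.1 A Potts Model

On an $m\times m$ lattice the statistic is at most $2m^2$, so $B=O(Rm^2)$. An exact draw of the interaction parameter costs $O(\log^6(2Rm))$ simulated lattices. This holds for every observed lattice and any number of colors, including at a first-order transition.

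### 4.2 A Conway–Maxwell–Poisson Regression Model

Take $m$ observations, covariates in $[-1,1]$ and a fixed positive dispersion. The counts are unbounded, but their probabilities decay geometrically beyond $2e^{dR}$, so their means are $O(e^{dR})$. Hence $\log B=O(dR+\log m)$. The number of simulated datasets is polynomial in $d$, $R$ and $\log m$.

### 4.3 An Exponential Random Graph Model

The usual ERGM statistics on $m$ nodes are bounded by a polynomial in $m$. An exact draw thus costs $O(d^{12}\log^6(2dRm))$ simulated networks, even for nearly degenerate models. The same bound holds for an Ising network with $d$ parameters and $m$ respondents.

A Markov chain can replace the exact simulator. Suppose all datasets have probability at least $e^{-F}$, and a reversible inner chain comes within total variation $1/16$ of the model in $t_0$ steps from any start. Here $F$ and $t_0$ are known and uniform in $\theta$. By (6) below and Theorem 2 with the trivial test, each exact simulation takes $O(t_0F)$ inner steps on average. When the inner transition probabilities are computable, this step is due to Göbel et al. (2024).

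## 5 Discussion

For exponential families with log-concave priors, exact posterior sampling reduces in polynomial time to simulation from the model. For finite statistics, one simulation per exact draw suffices in the long run.

The results have three limitations. The exponents in Theorem 1 are large and were not optimized. Its running time is heavy-tailed, because an exponentially rare branch takes exponentially long. Theorem 3 counts only simulations, and its $o(N)$ term depends on the model. It remains open whether one algorithm can attain the rate of Theorem 3 with an overhead polynomial in $d$.

---

# Supplementary Material

## A Proofs of Theorems 1 and 2

Constants in this section are universal. Expected costs of nested procedures are combined by Wald's identity.

### A.1 The Exact Correction

The first lemma is known (see Morina, 2021). We include a short proof.

**Lemma S1** (Division). *Given a $p$-coin and a $q$-coin with $q>0$ and $p\le2q/3$, a $(p/q)$-coin can be made from $O(1/q)$ flips on average.*

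*Proof.* Repeatedly choose one of the two coins at random and flip it, until a head appears. This takes $2/(p+q)$ flips on average. The head comes from the first coin with probability $u=p/(p+q)\le2/5$. Now draw $G$ with $\mathbb P(G=j)=2^{-j}$, $j\ge1$, and report heads if $G$ independent $2u$-coins all show heads. This has probability $\sum_{j\ge1}u^j=p/q$. ∎

*Proof of Theorem 2.* We construct the coins, and then check the output law and the cost.

*A slow exact sampler.* Draw independent random maps $F_1,F_2,\dots$ with $F_t(i)\sim P(i,\cdot)$ independently over $i$. Stop when $F_1\circ\dots\circ F_t$ is constant. Its value has law $\mu$ (Propp and Wilson, 1996). Two states merge in one step with probability at least $\frac9{16}\sum_j\mu(j)^2\ge1/(2K)$. Forward and backward compositions have the same law, so at most $2K^2$ maps are needed on average. An exact draw, and hence a $\mu(j)$-coin, therefore costs $O(K^3)$ transitions.

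*The coins.* By Lemma S1, the coin of bias $\mu(j)/\{2P(i,j)\}\le2/3$ costs $O(K^3/P(i,j))$. The probability of moving from $i$ to $j$ and seeing tails on this coin is $Q(i,j)/2$. Repeating until tails therefore simulates the Markov kernel $Q$, at expected cost $O(K^4)$.

The coin in step 2 is the product of three independent coins. The first has the known bias $2H(1-\eta)2^{-n}/\eta\le1$. The second has bias $\tau(X)/\{2H\mu(X)\}\le1/2$. By Lemma S1 it costs $O(K^3/\mu(X))$, whose mean under $X\sim\mu$ is $O(K^4)$. The third shows heads if $n$ steps of $Q$ from $i_0$ end at $X$. Thus step 2 costs $O(nK^4)$ on average.

*The output law.* Let $\Pi$ be the kernel with all rows equal to $\mu$. Since $P=(\Pi+Q)/2$ and $\Pi Q=Q\Pi=\Pi$,

$$P^t=(1-2^{-t})\Pi+2^{-t}Q^t. \tag{4}$$

Imagine that all $n$ coins in step 1 are flipped. The event that $X_n=j$ and all show tails has probability $2^{-n}Q^n(i_0,j)$. On that event $j$ is returned only if it passes the test, and otherwise $X_n$ is always returned. So a repetition returns $j$ through step 1 with probability

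$$(1-\eta)\{(1-2^{-n})\mu(j)+2^{-n}Q^n(i_0,j)\tau(j)\}.$$

It returns $j$ through step 2 with probability

$$\eta\mu(j)-(1-\eta)2^{-n}Q^n(i_0,j)\tau(j).$$

The sum is $\{1-(1-\eta)2^{-n}\}\mu(j)$. Hence the output has law $\mu$, and at most two repetitions are needed on average.

*The cost.* Step 2 contributes $O(\eta nK^4)=O(n)$. The $t$th coin of step 1 is flipped only if the earlier coins show tails and the test rejects. By (3) and (4), given any value of $X_t$, the test rejects with probability at most $K^{-4}+2^{-(n-t)}$. The factor $1/P(X_{t-1},X_t)$ in the cost of the coin cancels the transition probability and leaves a sum over $K$ states. So these coins contribute at most

$$C\sum_{t=1}^nK^3\cdot2^{-(t-1)}\cdot K\{K^{-4}+2^{-(n-t)}\}=O(1+nK^42^{-n})=O(n).$$

The path and the test add $n+1$ calls. ∎

### A.2 The Kernel and the Test

Assumptions 1 and 2 hold in this subsection. Cells have diameter at most $1/B$, so $V$ differs by at most 1 from its value at the center of the cell. Also $\Theta$ has volume one. Therefore

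$$e^{-D(\theta)}\le\pi(\theta)\le e^2K, \tag{5}$$

and $\pi$ conditioned on any cell also has density at most $e^2K$.

**Lemma S2** (Sampling within a cell). *An exact draw from $\pi$ restricted to a cell costs $O(1)$ simulations on average.*

*Proof.* Let $\psi$ be the center, and propose $\theta$ uniformly in the cell. One simulation gives a coin of bias

$$\alpha(\psi,\theta)=\mathbb E_{\theta}\big[1\wedge e^{(\psi-\theta)^\top Y}\big]=e^{-A(\theta)}\int e^{\theta^\top y}\wedge e^{\psi^\top y}\,\nu(dy).$$

Put $p=\alpha(\psi,\theta)e^{U(\psi)-U(\theta)}/5$ and $q=\alpha(\theta,\psi)$. Then $p/q=e^{V(\psi)-V(\theta)}/5$, which lies in $[1/(5e),e/5]$. The point $2\psi-\theta$ is in the cell, so Markov's inequality gives $\mathbb P_\psi\{(\psi-\theta)^\top Y>2\}\le e^{-3/2}$. Hence $q\ge e^{-2}/2$. Accept $\theta$ with the $(p/q)$-coin of Lemma S1. ∎

**Lemma S3** (Pilot). *When the pilot returns, let $W$ be the largest depth of its final probes. Then:*

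*(i) With probability at least $1-e^{-s/3}$, the pilot returns an ellipsoid with $\pi(E)\ge0.9$.*

*(ii) $\mathbb E[e^W;\text{ the pilot returns}]\le e^{9ds}$.*

*(iii) The set $o+\rho M\mathbb B$ lies in $\Theta$, and $D\le W$ on it.*

*Proof.* A cut from step 2 keeps all of $E\cap\Theta$. A cut from step 3, at probe $\psi$, keeps every $\theta\in E$ with $g(\psi)^\top(\theta-\psi)\le s$. In particular it keeps $\psi$, so $E\cap\Theta$ is never empty. Each cut multiplies the volume by at most $e^{-1/(8d+8)}$. Indeed, the standard formula for the smallest ellipsoid gives the ratio

$$\Big(\frac{d^2-1/4}{d^2-1}\Big)^{(d-1)/2}\frac{d+1/2}{d+1}$$

for $d\ge2$, and the ratio is $3/4$ for $d=1$.

(i) By (1) and (2), at any probe and given the past,

$$\mathbb E\,\pi\{\theta:g(\psi)^\top(\theta-\psi)>s\}\le\int(1\wedge e^{D-s})\,d\pi\le2^de^{-s/2}.$$

There are at most $2dk$ probes. So the union of these sets has mass above $0.1$ with probability at most $20dk2^de^{-s/2}\le e^{-s/3}$. Otherwise every ellipsoid has mass at least $0.9$, and by (5) its volume is at least $0.9/(e^2K)$. The initial volume is at most $d^{d/2}$. Fewer than $k$ cuts can then occur, so the pilot returns.

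(ii) Let $\theta_i^*$ minimize $D$ over $E\cap\Theta$ in round $i$, and put $D_i=D(\theta_i^*)$. Then $D_1=0$, and a cut from step 2 does not increase $D_i$. In step 3, either $\theta_i^*$ is kept, or it is removed by a cut that keeps the probe. Hence

$$e^{D_{i+1}}\le e^{D_i}+\sum_\psi e^{D(\psi)}\,1\{g(\psi)^\top(\theta_i^*-\psi)>s\}.$$

By (1), the conditional mean of the right side is at most $(1+2de^{-s})e^{D_i}$. Holding $D_i$ fixed after the pilot stops, we get $\mathbb Ee^{D_i}\le2$ for all $i\le k$.

Let $\psi$ be the deepest probe in round $i$. It is determined before the scores of that round are drawn. If the pilot returns in this round, then $g(\psi)^\top(\theta_i^*-\psi)\ge-8ds$. By (1), this has conditional probability at most $e^{8ds+D_i-D(\psi)}$. Multiplying by $e^{D(\psi)}$ and summing over rounds gives the bound $2ke^{8ds}\le e^{9ds}$.

(iii) The convex hull of the final probes contains $o+\rho M\mathbb B$, and $D$ is convex. ∎

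**Lemma S4** (Mixing). *The kernel $P$ satisfies $\mu P=\mu$ and $P(i,j)\ge\frac34\mu(j)$.*

*Proof.* Let $\mathcal T$ be the kernel of Algorithm 2. For fixed $\zeta$ we have $d\theta'=e^{\sigma d\lambda}d\theta$. The stationary flow from $\theta$ to $\theta'$ is proportional to

$$e^{-A(\theta)-A(\theta')}\int\min\big\{e^{-U(\theta)+\theta'^\top y}d\theta,\ e^{-U(\theta')+\theta^\top y}d\theta'\big\}\,\nu(dy).$$

This is symmetric, so $\mathcal T$ is $\pi$-reversible for every returned ellipsoid. Consequently $P_0$ is $\mu$-reversible. By Lemma S3, with probability at least $0.98$ the pilot returns with $\pi(E)\ge0.9$ and $W\le L$. Fix such an outcome.

*Inward moves.* If $\sigma=-1$, then $\theta'\in\Theta$ and $\theta-\theta'=-(e^\lambda-1)(\zeta-\theta')$. By convexity of $U$, the log acceptance ratio is at least

$$-d\lambda-(e^\lambda-1)\,g(\theta')^\top(\zeta-\theta').$$

Since $D(\zeta)\le L$, (1) shows that $g(\theta')^\top(\zeta-\theta')\le L+1$ with probability at least $1/2$. So every inward proposal is accepted with probability at least $e^{-3}/2$.

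*Spectral gap.* Use the coordinates $z=M^{-1}(\theta-o)$. The inward proposal from $z$ is uniform on the ball with center $e^{-\lambda}z$ and radius $(1-e^{-\lambda})\rho\ge\lambda\rho/2$. Uniform laws on two unit balls with centers $t$ apart are within total variation $t\sqrt d$. Hence, with $\delta=\lambda\rho/(4\sqrt d)$, there is a universal $a>0$ such that

$$|z-z'|\le\delta\quad\Longrightarrow\quad\|\mathcal T(z,\cdot)-\mathcal T(z',\cdot)\|_{\rm TV}\le1-a.$$

The posterior is log-concave and gives the unit ball mass at least $0.9$. Borell's (1974) lemma gives $\pi(|z|>t)\le9^{-(t+1)/2}$ for $t\ge1$, so $\mathbb E_\pi|z|^2\le C$. A log-concave law has Cheeger constant at least $c(\mathbb E|z|^2)^{-1/2}$ (Bobkov, 1999). Thus, if sets $S_1,S_2$ are at distance at least $\delta$, the rest of the space has mass at least $c\delta\min\{\pi(S_1),\pi(S_2)\}$.

Let $\pi(G)\le1/2$, and put

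$$S_1=\{z\in G:\mathcal T(z,G^c)<a/2\},\qquad S_2=\{z\notin G:\mathcal T(z,G)<a/2\}.$$

These sets are at distance at least $\delta$. If $\pi(S_1)<\pi(G)/2$ or $\pi(S_2)<\pi(G^c)/2$, the stationary flow out of $G$ is at least $a\pi(G)/4$. Otherwise it is at least $(a/4)\pi((S_1\cup S_2)^c)\ge c\delta\pi(G)$. By Cheeger's inequality (Lawler and Sokal, 1988), the lazy kernel $\mathcal T$ has spectral gap at least $c\delta^2\ge c/(L^2d^4)$.

*Arbitrary starting cell.* By convexity, an accepted inward move changes the depth by at most $1-\lambda D(\theta)/2$. An outward proposal is accepted with probability at most $e^{1+D(\theta)-D(\theta')}$, so it raises the depth by at most 1 on average. Therefore

$$\mathcal TD\le(1-c\lambda)D+2.$$

Initially $D\le2B\sqrt d$. After $n_1=O(L\ell)$ steps we thus have $D\le CL$ with probability at least $0.99$.

Each step at most doubles the supremum of the Lebesgue density of the current law. By (5), the law after $n_1$ steps, restricted to $\{D\le CL\}$, has density at most $e^2K2^{n_1}e^{CL}=e^{O(L\ell)}$ with respect to $\pi$. By the spectral gap, a further $O(L^3d^4\ell)=O(d^{10}\ell^4)$ steps bring the chain within total variation $0.02$ of $\pi$.

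Averaging over the pilot gives $\|P_0(i,\cdot)-\mu\|_{\rm TV}\le1/16$ for every $i$. Reversibility and the Cauchy–Schwarz inequality now give the standard bound

$$\frac{P_0^2(i,j)}{\mu(j)}=\sum_h\frac{P_0(i,h)P_0(j,h)}{\mu(h)}\ge\Big(\sum_hP_0(i,h)\wedge P_0(j,h)\Big)^2\ge\Big(\frac78\Big)^2>\frac34. \tag{6}$$

∎

**Lemma S5** (Test). *Algorithm 3 satisfies (3).*

*Proof.* Let cell $j$ have center $\theta$, and put $\Delta_t=g(\theta_t)^\top(\theta-\theta_t)$. Since $\theta-\theta_t=\theta_t-\theta_{t-1}$, inequality (1) gives both

$$\mathbb Ee^{-\Delta_t}\le e^{D(\theta_{t-1})-D(\theta_t)}\qquad\text{and}\qquad\mathbb Ee^{\Delta_t}\le e^{D(\theta)},$$

conditionally on the pilot. Given the pilot, the $\Delta_t$ are independent.

Passing implies $\sum_t\Delta_t\le Js$. The first bound telescopes, and $D(\theta_J)\ge D(\theta)-1$. So the conditional probability of passing is at most $e^{Js+1+D(o)-D(\theta)}$. By Lemma S3(ii) and (iii), $\tau(j)\le e^{Js+9ds+1-D(\theta)}$. By (5), $\mu(j)\ge e^{-D(\theta)-1}/K$. Hence $\tau(j)\le H\mu(j)$.

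The second bound gives $1-\tau(j)\le e^{-s/3}+J(1\wedge e^{D(\theta)-s})$. By (2), its mean under $\mu$ is at most $e^{-s/3}+J2^de^{(1-s)/2}\le K^{-4}$. ∎

*Proof of Theorem 1.* Lemmas S4 and S5 verify the hypotheses of Theorem 2. So the returned cell has law $\mu$, and Lemma S2 completes an exact draw from $\pi$. A transition or a test costs $O(d^{10}\ell^4)$ simulations on average, and $\log(HK)=O(d^2\ell^2)$. The product is $O(d^{12}\ell^6)$. All remaining work, including the ellipsoid updates and the tables for coupling from the past, takes polynomially many operations per transition, test or simulation. ∎

## B Proof of Theorem 3

Notation introduced in this section is local to it. Fix a reference measure $\nu^0$ with posterior $\pi_0$, and let $a(\theta)\in\mathbb R^r$ be the probability vector of $f_\theta$ under $\nu^0$. Every model in Assumption 3 has masses $e^{u_j}\nu^0_j$ for some $u\in\mathbb R^r$. Put

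$$Z_u(\theta)=\sum_ja_j(\theta)e^{u_j},\qquad \mathcal Z(u)=\int Z_u^{-1}\,d\pi_0.$$

The posterior of that model is $\pi_u=\pi_0/\{Z_u\mathcal Z(u)\}$. Also define

$$\bar a=\mathbb E_{\pi_0}a,\qquad \Gamma=\operatorname{Cov}_{\pi_0}(a),\qquad \Sigma_\theta=\operatorname{diag}a(\theta)-a(\theta)a(\theta)^\top,\qquad \Sigma=\mathbb E_{\pi_0}\Sigma_\theta.$$

**Lemma S6** (Concavity of the evidence). *We have $\mathcal Z(u)\le e^{-\bar a^\top u}$ for all $u$, and $\Gamma\preceq\Sigma$.*

*Proof.* The function $\pi_0(\theta)/Z_u(\theta)$ is proportional to $e^{-U(\theta)}/\sum_j\nu_j^0e^{\theta^\top y_j+u_j}$, which is jointly log-concave in $(\theta,u)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log\mathcal Z$ is concave. At zero it vanishes, with gradient $-\bar a$ and Hessian $\Gamma-\Sigma$. ∎

The matrix inequality is of Brascamp–Lieb type and is closely related to the contraction bound of Gu et al. (2026). Exactness will require the global inequality as well.

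Fix $\psi\in\Theta$. A *plan* makes $n'$ simulations at $\psi$ and one at each of $n$ adaptively chosen sites $\vartheta=(\theta_1,\dots,\theta_n)$. Let $\xi\in\mathbb Z^r$ count the values seen in all $n+n'$ simulations.

**Lemma S7** (Exactness from one reference model). *Suppose that under $\nu^0$ the pair $(\vartheta,\xi)$ has density $w(\vartheta,\xi)\ge\gamma(\xi)\ge0$ with respect to $\pi_0^{\otimes n}$ times counting measure. Accept $\vartheta$ with probability $\gamma(\xi)/w(\vartheta,\xi)$. Then under every $u$, the accepted sites have law $\pi_u^{\otimes n}$. Under $\nu^0$ the acceptance probability is $\sum_\xi\gamma(\xi)$.*

*Proof.* The likelihood ratio of the whole history, under $u$ against $0$, is

$$F(u)=e^{u^\top\xi}Z_u(\psi)^{-n'}\prod_{i=1}^nZ_u(\theta_i)^{-1}. \tag{7}$$

The accepted sites have density proportional to $\sum_\xi\gamma(\xi)F(u)$ with respect to $\pi_0^{\otimes n}$. This is a constant times $\prod_iZ_u(\theta_i)^{-1}$. ∎

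**Lemma S8** (An efficient plan). *For every $\nu^0$ and $\epsilon\in(0,1/3)$, there is a plan with $n'+1\le\epsilon n$ that satisfies Lemma S7 with $\sum_\xi\gamma(\xi)\ge1-3\epsilon$.*

*Proof.* The matrix $\Sigma_\psi$ is positive definite on $\mathbb H=\{v:\sum_jv_j=0\}$. Choose an integer $\kappa$ with $\kappa\Sigma_\psi\succeq\Gamma$, and an integer $J\ge(\kappa+2)/\epsilon$. Set $n=Jb$ and $n'=(\kappa+1)b$. We let $b\to\infty$, and constants may depend on everything except $b$. Probabilities are under $\nu^0$ unless stated otherwise.

We use a theorem of Zaitsev (1987). A sum of independent, centered, uniformly bounded vectors in $\mathbb R^r$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $Ce^{-ct}$.

*Step 1: the main plan.* Round 0 makes $\kappa b$ simulations at $\psi$. Each of the rounds $1,\dots,J$ simulates at $b$ new sites. Round $J+1$ makes $b$ simulations at $\psi$. Let $N_t$ be the count vector of round $t$ minus its conditional mean given the sites.

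After round $t\le J$, draw a vector $G_t$ from its conditional law given $N_t$ under a coupling. Choose the coupling so that, given everything before the simulations of that round, $G_t\sim N(0,b\Sigma)$. For $t=0$ use covariance $b\kappa\Sigma_\psi$ instead.

For $t<J$, Lemma S6 lets us split $G_t=H_t+H_t'$, using extra randomness, into independent centered Gaussians with $H_t\sim N(0,b\Gamma)$. Draw the $b$ sites of round $t+1$ using only $H_t$ and fresh randomness. They are to have law $\pi_0^{\otimes b}$, with $\sum_i\{a(\theta_i)-\bar a\}$ coupled to $-H_t$.

All couplings can be made accurate to $b^{0.4}$, except with probability $Ce^{-cb^{0.2}}$. For the sites this is Zaitsev's theorem. For $N_t$ we must also replace its conditional covariance by $b\Sigma$. By Hoeffding's inequality these matrices differ by at most $b^{0.6}$ outside an event of the stated probability. Their square roots then differ by at most $b^{0.3}$, which gives the claim.

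By construction $\vartheta\sim\pi_0^{\otimes n}$, and the Gaussian vector $G^*=\sum_{t<J}H_t'+G_J$ is independent of $\vartheta$. With $\bar\xi=n\bar a+n'a(\psi)$, the terms $H_t$ cancel and

$$\xi=\bar\xi+G^*+N_{J+1}+\mathcal E,\qquad \mathbb P\{|\mathcal E|>(2J+1)b^{0.4}\}\le Ce^{-cb^{0.2}}.$$

Let $\mathcal B$ be the set of $\vartheta$ given which this error event has probability above $1/b$. Then $\pi_0^{\otimes n}(\mathcal B)\le Cbe^{-cb^{0.2}}$.

Apply the local limit theorem to the multinomial vector in round $J+1$. Uniformly over $\vartheta\notin\mathcal B$ and count vectors $\xi$,

$$b^{(r-1)/2}\,\mathbb P(\xi\mid\vartheta)=\varphi\big((\xi-\bar\xi)/\sqrt b\big)+o(1).$$

Here $\varphi$ is a fixed nondegenerate Gaussian density in the first $r-1$ coordinates. Let $\Xi$ be the set of count vectors with $|\xi-\bar\xi|\le R\sqrt b$, and put

$$\gamma_0(\xi)=(1-\epsilon)b^{-(r-1)/2}\varphi\big((\xi-\bar\xi)/\sqrt b\big)\,1\{\xi\in\Xi\}.$$

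For a large fixed $R$ and all large $b$, we have $\sum\gamma_0\ge1-2\epsilon$ and $\mathbb P(\xi\mid\vartheta)\ge\gamma_0(\xi)$ off $\mathcal B$.

*Step 2: the exceptional set.* Let $q_\vartheta(\xi)$ be the probability of $\xi$ when the sites are fixed in advance at $\vartheta$. We claim that

$$\eta:=\int_{\mathcal B}\sum_{\xi\in\Xi}\frac{d\pi_0^{\otimes n}(\vartheta)}{q_\vartheta(\xi)}\longrightarrow0. \tag{8}$$

Put $n_*=n+n'$ and fix $\xi\in\Xi$. All its entries are positive for large $b$, so $F$ in (7) attains its maximum over $\mathbb H$. Under the maximizing $u$, the expected count vector is $\xi$.

Form the $n_*\times r$ matrix of outcome probabilities under this $u$. Divide column $j$ by $\xi_j$ and repeat it $\xi_j$ times. The result is doubly stochastic, so its permanent is at least $n_*!/n_*^{n_*}$ (Egorychev, 1981; Falikman, 1981). The probability of $\xi$ under this $u$ therefore satisfies

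$$q_\vartheta(\xi)\max F\ge\frac{n_*!}{\prod_j\xi_j!}\prod_j\Big(\frac{\xi_j}{n_*}\Big)^{\xi_j}\ge(n_*+1)^{-r}.$$

The last inequality holds because $\xi$ is a mode of the multinomial law with mean $\xi$. Since $\log F$ is $2n_*$-Lipschitz, $\max F\le Cb^r\int_{\mathbb H}F(u)\,du$. Hence $1/q_\vartheta(\xi)\le Cb^{2r}\int_{\mathbb H}F(u)\,du$.

On $\mathbb H$ we have $\log Z_u(\psi)-u^\top a(\psi)\ge c\min(|u|,|u|^2)$. Together with Lemma S6, this gives

$$\int_{\mathcal B}F(u)\,d\pi_0^{\otimes n}=\frac{e^{u^\top\xi}\mathcal Z(u)^n}{Z_u(\psi)^{n'}}\,\pi_u^{\otimes n}(\mathcal B)\le e^{R\sqrt b|u|-cb\min(|u|,|u|^2)}\,\pi_u^{\otimes n}(\mathcal B).$$

The integral of the right side over $|u|\ge b^{-0.45}$ is at most $Ce^{-cb^{0.1}}$. For smaller $u$ the exponential factor is bounded, and $\chi^2(\pi_u\|\pi_0)\le C|u|^2$. The Cauchy–Schwarz inequality then gives

$$\pi_u^{\otimes n}(\mathcal B)\le e^{Cb^{0.1}}\pi_0^{\otimes n}(\mathcal B)^{1/2}\le Ce^{-cb^{0.2}}.$$

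Since $|\Xi|$ is polynomial in $b$, (8) follows.

*Step 3: mixing the two plans.* With probability $1-\eta$, run the main plan. With probability $\eta$, draw $\vartheta$ from the measure integrated in (8), normalized, and simulate at these sites and at $\psi$. On $\mathcal B\times\Xi$ the second choice alone gives $w\ge1$. Off $\mathcal B$ the first gives $w\ge(1-\eta)\gamma_0$. Take $\gamma=(1-\eta)\gamma_0$. ∎

*Proof of Theorem 3(a).* Give a plan the cost $n+n'+1$, and define its efficiency as the expected number of accepted sites divided by this cost. Changing $u$ by $v$ changes each $f_\theta$ by $O(|v|)$ in total variation, uniformly in $\theta$. So the efficiency is Lipschitz in $u$, with a constant of the order of the cost. By Lemma S8 and the Lindelöf property, there is a countable list of plans whose efficiencies have supremum one at every $u$.

Run plans one after another. Before run $i$, make one extra simulation at $\psi$. The $i$ extra simulations so far estimate $u$, modulo constants, to within $i^{-1/3}$, except with probability $Ce^{-ci^{1/3}}$. Among the first $i$ plans, choose one of cost at most $i^{1/4}$ with the highest estimated efficiency. If there is none, use the first plan. By Lemma S7, all accepted sites are independent draws from the true posterior.

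Fix $\epsilon>0$. For large $i$, the chosen plan has efficiency at least $1-\epsilon$ except with probability $Ce^{-ci^{1/3}}$. The less efficient runs therefore have finite expected total cost. Optional stopping, applied first with a bounded number of runs, gives

$$(1-\epsilon)\,\mathbb ET_N\le N+C_\epsilon+(\mathbb ET_N)^{1/4},$$

where the last term bounds the overshoot in the final run. Since $T_N\ge N$, we conclude that $\mathbb ET_N/N\to1$. ∎

*Proof of Theorem 3(b).* Assume $\mathbb E_\nu T_N<\infty$. Under the tilted measure $e^{v^\top y}\nu(dy)$, a simulation at $\theta$ has law $f_{\theta+v}$, and the posterior is $\pi(\cdot+v)$. Let $\theta_t$ be the site of the $t$th simulation. The chain rule and the data processing inequality give

$$N\,\mathrm{KL}\{\pi\,\|\,\pi(\cdot+v)\}\le\mathbb E_\nu\sum_{t\le T_N}\mathrm{KL}(f_{\theta_t}\|f_{\theta_t+v}).$$

Add the same inequality for $-v$. With $\Delta_v(\theta)=A(\theta+v)+A(\theta-v)-2A(\theta)$, the result is

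$$N\,\mathbb E_\pi\Delta_v\le\mathbb E_\nu\sum_{t\le T_N}\Delta_v(\theta_t).$$

Let $\omega(v)=\max_jv^\top y_j-\min_jv^\top y_j$, and choose $v$ with $\omega(v)>0$. We have $0\le\Delta_{hv}/h\le\omega(v)$, and $\Delta_{hv}(\theta)/h\to\omega(v)$ for each $\theta$ as $h\to\infty$. Dominated convergence gives $N\omega(v)\le\omega(v)\,\mathbb E_\nu T_N$. ∎

## C Extra Results

**Proposition S1** (Cost of one draw). *Let $B\ge11d$. If an algorithm is exact under Assumptions 1 and 2 and always uses at most $T$ simulations on average, then*

$$T\ge\frac{d\log\{B/(11d)\}-\log2}{4\log(2d)}.$$

*Proof.* Take a uniform prior and $A(\theta)=\log\sum_a2\cosh\{B(\theta_a-\theta_a^*)\}$. This corresponds to a measure $\nu$ on the $2d$ points $\pm Be_a$. Since $D(\theta)\ge B\|\theta-\theta^*\|_\infty-\log(2d)$, inequality (2) places a posterior draw within $5d/B$ of $\theta^*$ in the maximum norm, with probability at least $3/4$.

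Choose $\theta^*$ uniformly from a grid of spacing $11d/B$. With probability at least $1/2$, the algorithm identifies $\theta^*$ within $4T$ simulations. For fixed internal randomness there are at most $(2d)^{4T}$ such runs. Hence $\{B/(11d)\}^d\le2(2d)^{4T}$. ∎

**Proposition S2** (Gaussian priors). *If the prior is $N(0,I)$ on $\mathbb R^d$ and $|Y|\le B$ for a known $B\ge2$, an exact posterior draw costs $O(d^{12}\log^6(2dB))$ simulations on average.*

*Proof.* Let $\Theta_R=[-R,R]^d$ with $R=C(B+\sqrt d)$. Use Theorem 1 to draw $\theta_0\sim\pi(\cdot\,|\,\Theta_R)$, and return it with probability $1/2$. Otherwise draw $\theta$ from the $N(0,2I)$ density $q$, simulate $Y\sim f_\theta$, and return $\theta$ with probability

$$1\{\theta_0\in[0,1]^d,\ \theta\notin\Theta_R\}\;e^{U(\theta_0)-U(\theta)+(\theta_0-\theta)^\top Y}/q(\theta).$$

This is at most one by the choice of $R$. Both inside and outside $\Theta_R$, the returned point has sub-probability density $\pi(\theta)/\{2\pi(\Theta_R)\}$. Repeat until a point is returned. ∎
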